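\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Id}{Id}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}

\begin{document}

\title[The exact rate of FRAB splitting with double inertia]
{Inertia changes the exponent: the exact residual rate of
forward-reflected-anchored-backward splitting}
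\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent{\bf Abstract.}
The forward-reflected-anchored-backward algorithm with inertial parameters
$\theta_1,\theta_2$ and anchoring weights $\lambda_k$ is known to converge strongly for
inclusions governed by two generalized monotone operators. We determine how its speed
depends on these parameters. Whenever $\lambda_k\to0$ and $1/\lambda_k$ is eventually
convex or concave, the worst-case residual after $N$ steps has the exact order
\[
\lambda_N+\frac1{\sqrt N}\exp\Big(-\frac1{1-\theta_1-\theta_2}
\sum_{\sqrt N<k\le N}\lambda_k\Big).
\]
Inertia therefore affects the exponent of the rate. For the usual weights
$\lambda_k=1/(k+1)$, the optimal order $1/N$ is attained if and only if
$\theta_1+\theta_2\ge0$. For minimization problems the effect disappears, and the exact
order is $\lambda_N+1/N$. The formula also gives the exact rate of Halpern's iteration for
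firmly nonexpansive mappings.

\smallskip
\noindent{\bf [MSC Classification]} 47H05; 47J25; 49J40; 65K15; 90C25}

\section{Introduction}

Throughout, $H\neq\{0\}$ is a real Hilbert space with inner product $\ip\cdot\cdot$ and
norm $\|\cdot\|$. We are concerned with the inclusion
\begin{equation}\label{inc}
0\in Fu^*+Gu^*,
\end{equation}
in which $F:H\to2^H$ is maximal $\mu_F$-monotone, $G:H\to H$ is $\mu_G$-monotone and
$L$-Lipschitz, and $\mu_F+\mu_G\ge0$. One of the two moduli may be negative. Constrained
optimization problems (COPs), mixed variational inequality problems (MVIPs) and
variational inequality problems (VIPs) are the standard instances.

For monotone $F$ and $G$, Malitsky and Tam \cite{MT} proved weak convergence of
\[
u_{k+1}=J_{\gamma F}(u_k-2\gamma Gu_k+\gamma Gu_{k-1}),\qquad 0<\gamma<\frac1{2L},
\]
where $J_{\gamma F}=(\Id+\gamma F)^{-1}$. Shehu \cite{Shehu} showed that this range of
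$\gamma$ is sharp. Izuchukwu, Reich, Shehu and Taiwo \cite{IRST} obtained strong
convergence by adding an anchor $w^*$ in the manner of Halpern \cite{Halpern}:
\[
u_{k+1}=J_{\gamma F}\big(\lambda_kw^*+(1-\lambda_k)u_k-\gamma Gu_k
-\gamma(1-\lambda_k)(Gu_k-Gu_{k-1})\big).
\]
This is the forward-reflected-anchored-backward (FRAB) algorithm. Izuchukwu, Aphane and
Aremu \cite{IAA} equipped it with two inertial terms, with coefficients $\theta_1\ge0$ and
$\theta_2\le0$, and Tran \cite{Tran} extended their theorem to the setting of \eqref{inc}.
These theorems require only $\lambda_k\to0$ and $\sum\lambda_k=\infty$, and they give no
rate.

Anchoring is also a way to accelerate. With suitable weights, Halpern's iteration has
residual $O(1/N)$ \cite{SS,Lieder}. So does the anchored extragradient method, and no
deterministic first-order method has a better worst-case order \cite{YR}. Anchored methods
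that attain this order with one evaluation of $G$ per step appear in \cite{CZ,TN,GOMA}.
Recently Li, Sun, Wang, Zhang and Zhao \cite{SHARP} proved the residual bound
$2\|u_0-u^*\|/(\gamma N)$ for
\[
u_{k+1}=J_{\gamma F}\Big(\tfrac1{k+1}u_0+\tfrac k{k+1}u_k
-\gamma G\big(u_k+\tfrac{k-1}{k+1}(u_k-u_{k-1})\big)\Big),\qquad 0<\gamma\le\frac1{2L}.
\]
In these works the weights are tuned to the method. The study of other weights that is
closest to ours is due to Suh, Park and Ryu \cite{SPR}. For the flow
$\dot u\in-Fu+at^{-s}(w^*-u)$ they found the sharp residual rates $t^{-s}$ if $s<1$ and
$t^{-\min\{1,a\}}$ if $s=1$. They proved the same upper bounds for Halpern's iteration of
the reflected resolvent. Their methods have no inertial terms and no forward steps.

The algorithm of \cite{IAA,Tran} combines an anchor with inertia, and the inertia is meant
to speed it up. This suggests a question that seems not to have been asked: \emph{what do
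the inertial terms do to the rate of an anchored method?} Put
\begin{equation}\label{rho}
\sigma=1-\theta_1-\theta_2,\qquad
\rho_N=\lambda_N+\frac1{\sqrt N}\exp\Big(-\frac1\sigma\sum_{\sqrt N<k\le N}\lambda_k\Big).
\end{equation}
We prove that the worst-case residual after $N$ steps has exact order $\rho_N$ (Theorems
\ref{upper} and \ref{lower}). This holds for every choice of $\gamma,\theta_1,\theta_2$
allowed in \cite{Tran}, and for all vanishing weights whose reciprocals are eventually
convex or concave. For $\lambda_k=a/(k+b)$ the order is
\[
N^{-\min\left\{1,\ \frac12+\frac{a}{2(1-\theta_1-\theta_2)}\right\}}.
\]
Constant inertia can thus create or destroy acceleration, and a negative $\theta_2$ never
improves the order. To our knowledge the formula is new even for $G=0$ and
$\theta_1=\theta_2=0$. In that case it gives the exponent $(1+a)/2$ for $a<1$, whereas the
general bound for Halpern's iteration in \cite{SPR} has exponent $a$.

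The formula has a simple informal explanation. On slowly varying trajectories the algorithm
follows the flow $\sigma\dot u\in-\gamma(F+G)u+\lambda(w^*-u)$, so inertia divides the
weights by $\sigma$. Unlike the flow, the algorithm damps out, within $N$ steps, all
rotations of frequency well above $N^{-1/2}$. The fastest surviving rotation needs about
$\sqrt N$ steps to leave the anchor, so earlier anchoring is wasted on it. Our proof of the
upper bound compares the iterates with two moving averages of their own past, one with
memory $\sqrt N$ and one with bounded memory.

Section \ref{sec2} collects the tools. Section \ref{sec3} states the algorithm and proves
both bounds. Section \ref{sec4} treats COPs, MVIPs, VIPs and Halpern's iteration, and
Section \ref{sec5} concludes.

\section{Preliminaries}\label{sec2}

\subsection{Some facts on sequences}

For any sequence we write $\Delta x_k=x_k-x_{k-1}$.

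\begin{lemma}\label{geo}
Let $t>0$, and let $\alpha_k,f_k\ge0$ satisfy $(1+t)\alpha_k\le\alpha_{k-1}+f_k$ for
$j<k\le N$. Then for $j\le j'\le N$,
\[
\sum_{j'<k\le N}\alpha_k\le\frac1t\Big((1+t)^{j-j'}\alpha_j+\sum_{j<k\le N}f_k\Big).
\]
\end{lemma}
\begin{proof}
By induction, $\alpha_k\le(1+t)^{j-k}\alpha_j+\sum_{i=j+1}^k(1+t)^{i-k-1}f_i$. Sum over $k$.
\end{proof}

\begin{lemma}\label{abel}
Let $0\le\Phi_k\le\Phi$ for $j\le k\le N$. Let $\{c_k\}_{j<k\le N}$ be a product of $d$
nonnegative monotone sequences bounded by $K_1,\dots,K_d$. Then
$|\sum_{j<k\le N}c_k\Delta\Phi_k|\le(d+2)K_1\cdots K_d\,\Phi$.
\end{lemma}
\begin{proof}
The total variation of $\{c_k\}$ is at most $dK_1\cdots K_d$. Sum by parts.
\end{proof}

\subsection{Monotone operators}

\begin{definition}\cite{DP}
Let $\mu\in\R$. An operator $F:H\to2^H$ is \emph{$\mu$-monotone} if
$\ip{s-s'}{u-u'}\ge\mu\|u-u'\|^2$ for all $(u,s),(u',s')$ in its graph $\gr F$. It is
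\emph{maximal $\mu$-monotone} if, in addition, it has no proper $\mu$-monotone extension.
We write $\zer F=F^{-1}(0)$.
\end{definition}

\begin{lemma}\cite{DP}\label{res}
If $F$ is maximal $\mu_F$-monotone, $\gamma>0$ and $1+\gamma\mu_F>0$, then $J_{\gamma F}$
is single-valued, defined on all of $H$, and $(1+\gamma\mu_F)^{-1}$-Lipschitz.
\end{lemma}

Let $F,G$ be as in \eqref{inc}, and let $\nu$ be a finitely supported probability measure
on the graph of the monotone operator $\gamma(F+G)$. Denote by $\bar u,\bar s,\bar g$ the
means of $u$, $s$ and $\gamma Gu$ when $(u,s)$ has law $\nu$, and set
\[
\Cov(\nu)=\int\ip{s-\bar s}{u-\bar u}\,d\nu
=\frac12\iint\ip{s-s'}{u-u'}\,d\nu\,d\nu\ \ge0 .
\]
Write $[u,s]$ for the unit mass at $(u,s)$. Expanding the inner products gives
\begin{equation}\label{cov}
\Cov\big((1-t)\nu+t[u,s]\big)=(1-t)\Cov(\nu)+t(1-t)\ip{s-\bar s}{u-\bar u}
\end{equation}
for every real $t$ such that $(1-t)\nu+t[u,s]$ is a probability measure.

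The next lemma says that $G$ almost commutes with averaging when the covariance is small.
For monotone operators it combines the transportation formula of \cite{BSS} with an
estimate of Monteiro and Svaiter \cite{MS}. We include the proof for our setting.

\begin{lemma}\label{jensen}
If $\gamma L\le\frac12$, then $\|\bar g-\gamma G\bar u\|^2\le4\Cov(\nu)$.
\end{lemma}
\begin{proof}
Since $G$ is always $(-L)$-monotone, we may assume $\mu_G\ge-L$. The operator
$G'=\gamma(G-\mu_G\Id)$ then satisfies $0\le\ip{G'x-G'y}{x-y}\le\|x-y\|^2$. On the support
of $\nu$ we have $s-G'u\in\gamma(F+\mu_G\Id)u$, and $F+\mu_G\Id$ is monotone. Hence, with
$\bar g'=\int G'u\,d\nu$,
\[
\int\ip{G'u-\bar g'}{u-\bar u}\,d\nu\le\Cov(\nu).
\]
Let $e=\bar g'-G'\bar u=\bar g-\gamma G\bar u$ and $x=\bar u+e/2$. Then
\[
0\le\int\ip{G'x-G'u}{x-u}\,d\nu\le\ip{G'x-\bar g'}{x-\bar u}+\Cov(\nu)
\le\tfrac14\|e\|^2-\tfrac12\|e\|^2+\Cov(\nu).\qedhere
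\]
\end{proof}

\section{Algorithm and convergence analysis}\label{sec3}

We state the algorithm of \cite{IAA} in the form used in the proofs of \cite{Tran}.

\begin{algorithm}\label{alg}
Choose $\gamma>0$, $\theta_1,\theta_2\in\R$, $\{\lambda_k\}\subset(0,1)$ and
$w^*,u_{-1},u_0,u_1\in H$. For $k\ge1$ compute
\begin{align*}
w_k&=u_k+\theta_1(u_k-u_{k-1})+\theta_2(u_{k-1}-u_{k-2}),\\
t_k&=\lambda_kw^*+(1-\lambda_k)w_k-\gamma Gu_k-\gamma(1-\lambda_k)(Gu_k-Gu_{k-1}),\\
u_{k+1}&=J_{\gamma F}t_k .
\end{align*}
\end{algorithm}

The \emph{residual} after $N$ steps is
\[
v_{N+1}=\gamma^{-1}(t_N-u_{N+1})+Gu_{N+1}\in(F+G)u_{N+1}.
\]

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}
\item $F$ is maximal $\mu_F$-monotone;
\item $G:H\to H$ is $\mu_G$-monotone and $L$-Lipschitz, with $L>0$;
\item $\mu_F+\mu_G\ge0$;
\item $\zer(F+G)\ne\emptyset$;
\item\label{par} $\eta:=\frac\sigma2-\gamma L-|\theta_1+\theta_2|-|\theta_2|>0$;
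\item\label{wts} $\lambda_k\to0$, and the sequence $1/\lambda_{k+1}-1/\lambda_k$ is
eventually monotone.
\end{enumerate}
\end{assumption}

\begin{remark}
The conditions in \cite{Tran} amount to $\theta_1\ge0\ge\theta_2$ and
$2\gamma L<1-3\theta_1+(3+4\theta_1)\theta_2$. They give
$2\gamma L<1-3\theta_1-3|\theta_2|$, which implies \eqref{par}. Without inertia,
\eqref{par} reads $\gamma<1/(2L)$. In all cases \eqref{par} yields $0<\sigma<2$ and
$\gamma L+\eta\le\frac12$. Since $\mu_F\ge-\mu_G\ge-L$, Lemma \ref{res} shows that
$J_{\gamma F}$ is well defined and $2$-Lipschitz.
\end{remark}

Assumption \ref{ass} is in force from now on. Fix $u^*\in\zer(F+G)$ and put
\[
\ell=\gamma L,\qquad R=\max\{\|w^*-u^*\|,\|u_{-1}-u^*\|,\|u_0-u^*\|,\|u_1-u^*\|\}.
\]
The letters $c,C$ denote positive constants that may change from line to line. They depend
only on $\ell,\theta_1,\theta_2$ and $\{\lambda_k\}$, as does the meaning of ``large $N$''.
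We write $\alpha\asymp\alpha'$ for $c\alpha\le\alpha'\le C\alpha$.

For two sequences $x,y$ in $H$ define the linear expressions
\begin{align*}
m_k(x,y)&=(\theta_1+\theta_2)\Delta x_k+\theta_2\Delta x_{k-1}-\Delta y_k,\\
A_k(x,y)&=\sigma\Delta x_k+m_k(x,y)-m_{k-1}(x,y),\\
B_k(x,y)&=x_{k-1}+\theta_1\Delta x_{k-1}+\theta_2\Delta x_{k-2}-\Delta y_{k-1}.
\end{align*}
Direct substitution gives
\begin{equation}\label{AB}
A_k=x_k-\Delta y_k-B_k,\qquad B_k-x_k=m_{k-1}-\Delta x_k-\theta_2\Delta x_{k-1}.
\end{equation}
Our first lemma is a perturbed form of the energy estimate of \cite{MT}. We shall apply it
to the difference between the iterates and several comparison sequences.

\begin{lemma}\label{energy}
There are $a_*\in(0,\eta/128]$ and $C_0>0$, depending only on $\ell,\theta_1,\theta_2$,
with the following property. Let $j$ be an integer and $\beta>0$. Let
$x_k,y_k,r_k,z_k\in H$ and $\varepsilon_k,D_k\ge0$ satisfy
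\begin{align}
\|\Delta y_k\|&\le\ell\|\Delta x_k\|+\varepsilon_k&&(k\ge j),\label{H1}\\
A_k(x,y)+\sigma a_kB_k(x,y)+r_k&=z_k&&(k>j),\label{H2}\\
2\ip{r_k}{x_k}&\ge\tfrac2\eta\varepsilon_k^2+\Delta D_k+\tfrac\beta2D_k&&(k>j),\label{H3}
\end{align}
where $0<a_k\le\min\{a_*,\beta/8\}$ for $k>j$. Put
\[
E_k=\eta\|\Delta x_k\|^2+\varepsilon_k^2/\eta,\qquad
\Theta_k=E_k+E_{k-1}+E_{k-2},\qquad q_k=1+2a_k-C_0a_k^2.
\]
Then $\sqrt{q_k}\ge1+a_k/2$, and there are numbers $W_k$ such that
\begin{align}
\tfrac\sigma2\|x_k\|^2\le W_k&\le C(\|x_k\|^2+E_k+E_{k-1})+D_k&&(k\ge j),\label{E0}\\
q_kW_k+\tfrac16\Theta_k+\tfrac\beta4D_k&\le W_{k-1}+2\ip{z_k}{x_k}&&(k>j),\label{E1}\\
\sqrt{q_kW_k}&\le\sqrt{W_{k-1}}+C\|z_k\|&&(k>j).\label{E2}
\end{align}
\end{lemma}
\begin{proof}
Let $\kappa_1=\ell+|\theta_1+\theta_2|$ and $\kappa_2=|\theta_2|$, so that
$\kappa_1+\kappa_2+\eta=\sigma/2$. By \eqref{H1} and the Cauchy--Schwarz inequality,
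\begin{equation}\label{mk}
\tfrac2\sigma\|m_k\|^2\le\kappa_1\|\Delta x_k\|^2+\kappa_2\|\Delta x_{k-1}\|^2
+\varepsilon_k^2/\eta .
\end{equation}
Set
\[
V_k=\sigma\|x_k\|^2+2\ip{m_k}{x_k}+\tfrac2\sigma\|m_k\|^2+\kappa_2\|\Delta x_k\|^2
\ \ge\ \tfrac\sigma2\|x_k\|^2 .
\]
Using $2\ip{m_{k-1}}{\Delta x_k}\le\frac\sigma2\|\Delta x_k\|^2+\frac2\sigma\|m_{k-1}\|^2$
and then \eqref{mk}, we get
\begin{align*}
2\ip{A_k}{x_k}&=\Delta\big(\sigma\|x_k\|^2+2\ip{m_k}{x_k}\big)+\sigma\|\Delta x_k\|^2
-2\ip{m_{k-1}}{\Delta x_k}\\
&\ge\Delta V_k+\eta\|\Delta x_k\|^2-\varepsilon_k^2/\eta .
\end{align*}
Let $\hat V_k=V_k+\frac23E_k+\frac13E_{k-1}$ and $W_k=\hat V_k+D_k$. Then \eqref{E0} holds,
and $\Delta V_k+E_k=\Delta\hat V_k+\frac13\Theta_k$. Taking the inner product of \eqref{H2}
with $2x_k$ and using \eqref{H3}, we obtain
\begin{equation}\label{pre}
\Delta W_k+\tfrac13\Theta_k+\tfrac\beta2D_k+2\sigma a_k\ip{B_k}{x_k}\le2\ip{z_k}{x_k}.
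\end{equation}
By \eqref{AB} and \eqref{mk}, there is $C_1=C_1(\ell,\theta_1,\theta_2)$ with
\[
|\hat V_k-\sigma\ip{B_k}{x_k}|\le C_1\big(\|x_k\|\sqrt{\Theta_k}+\Theta_k\big).
\]
If $24C_1a_*\le1$, Young's inequality gives
\[
2\sigma a_k\ip{B_k}{x_k}\ge2a_k\hat V_k-\tfrac16\Theta_k-12C_1^2a_k^2\|x_k\|^2
\ge(q_k-1)\hat V_k-\tfrac16\Theta_k,
\]
with $C_0=24C_1^2/\sigma$. Since $q_k-1\le\beta/4$, \eqref{pre} now yields \eqref{E1}. For
$a_*$ small enough, $\sqrt{q_k}\ge1+a_k/2$. Finally, $X=\sqrt{q_kW_k}$ satisfies
$X^2\le W_{k-1}+C\|z_k\|X$, which implies \eqref{E2}.
\end{proof}

It is convenient to discard a fixed number $k_0$ of initial steps. \emph{In the remaining
lemmas and in all proofs, $u_k$ stands for the iterate $u_{k+k_0+1}$ of Algorithm
\ref{alg}. Theorems are stated in the original numbering.} Put
\[
a_k=\lambda_{k+k_0}/\sigma,\qquad g_k=\gamma Gu_k,\qquad
s_k=\gamma v_{k+k_0+1}\in\gamma(F+G)u_k .
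\]
By \eqref{AB}, the algorithm takes the form
\begin{equation}\label{rec}
A_k(u,g)+\sigma a_k\big(B_k(u,g)-w^*\big)+s_k=0\qquad(k\ge1).
\end{equation}
The shift alters the sum in \eqref{rho} by a bounded amount, so
\[
\rho_{N+k_0}\asymp\hat\rho_N:=a_N+N^{-1/2}\exp\Big(-\sum_{\sqrt N<k\le N}a_k\Big).
\]

For $k\ge2$ let
\[
\delta_k=1/a_k-1/a_{k-1},\qquad b_k=a_{k-1}-a_k=\delta_ka_ka_{k-1}.
\]
By condition \eqref{wts}, $\delta_k$ is eventually monotone and positive, with a limit
$\delta\in[0,\infty]$. We choose $k_0$ so that the following hold for all $k$:
\begin{itemize}
\item $a_k\le a_*$, and $\{\delta_k\}$ is positive and monotone;
\item either all $\delta_k\le1$ or all $\delta_k\ge1$;
\item if $\delta=1$, then $\frac12\le\delta_k\le2$;
\item if $\delta>1$, then $\delta_k\ge\delta'$ for some $\delta'\in(1,2]$.
\end{itemize}
Finally, put $\Gamma_0=Q_0=p_0=1$ and
\[
\Gamma_k=\prod_{i=1}^k(1+a_i),\qquad Q_k=\prod_{i=1}^kq_i,\qquad
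p_k=\Delta\Gamma_k=a_k\Gamma_{k-1}.
\]
For a given $N$ we always write
\[
n=\lceil\sqrt N\,\rceil,\qquad M_N=\max\{\Gamma_n/n,\ \Gamma_N/N\}.
\]

\begin{lemma}\label{weights}
The weights have the following properties.
\begin{enumerate}
\item[(a)] The sequence $\{p_k\}_{k\ge1}$ is monotone. If all $\delta_k\ge1$, then
$p_0\ge p_1\ge\cdots$. If all $\delta_k\le1$, then $\hat\rho_N\asymp a_N\ge c/N$.
\item[(b)] If $\delta\ge1$, then $a_k\le2/k$, $\Gamma_{4k}\le C\Gamma_k$, the ratio
$Q_k/\Gamma_k^2$ decreases to a positive limit, and $\hat\rho_N\asymp M_N/\Gamma_N\ge1/N$.
\item[(c)] If $\delta>1$, then $\sum_{k>n}\Gamma_kb_k\le C\Gamma_n/n$.
\item[(d)] If $\delta=1$, then $b_k\le Ck^{-2}$ and
$|\Delta b_k|\le C(k^{-2}|\Delta\delta_k|+k^{-3})$. Moreover,
$\Gamma_j\le C\sqrt{j/k}\,\Gamma_k$ for $1\le j\le k$, and $p_k+\Gamma_k/k\le CM_N$ for
$n\le k\le N$.
\end{enumerate}
\end{lemma}
\begin{proof}
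We have $p_1=a_1\le p_0$ and $p_k/p_{k-1}=1+(1-\delta_k)a_k$ for $k\ge2$. If all
$\delta_k\le1$, then $1/a_k\le1/a_1+k$, so the second term of $\hat\rho_N$ is at most
$C/N\le Ca_N$. This proves (a).

Let $\delta\ge1$. Then $1/a_k\ge k/2$, so $\Gamma_{4k}\le C\Gamma_k$ and
$\sum a_k^2<\infty$. Since $1-Ca_k^2\le q_k/(1+a_k)^2<1$, the claim about $Q_k$ follows.
Also $\Gamma_k\asymp\exp(\sum_{i\le k}a_i)$, whence
\begin{equation}\label{rhoG}
\hat\rho_N\asymp a_N+\Gamma_n/(n\Gamma_N).
\end{equation}

If $\delta>1$, then $1/a_k\ge\delta'k$ and $\Gamma_k\le(k/j)^{1/\delta'}\Gamma_j$ for
$1\le j\le k$. Thus $M_N=\Gamma_n/n$ and $a_N\le1/N\le M_N/\Gamma_N$, and \eqref{rhoG}
completes (b). Part (c) follows from
\[
\sum_{k>n}\Gamma_kb_k\le\sum_{l\ge0}\Gamma_{2^{l+1}n}\,a_{2^ln}
\le\frac{\Gamma_n}n\sum_{l\ge0}2^{(l+1)/\delta'-l}.
\]

If $\delta=1$, then $k/2\le1/a_k\le1/a_1+2k$. So $a_N\asymp1/N$, and \eqref{rhoG} again
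completes (b). The same bounds give $\log(\Gamma_k/\Gamma_j)\ge\frac12\log(k/j)-C$ and
$p_k\asymp\Gamma_k/k$. As $p_k$ is monotone, the last two claims of (d) follow. The first
two follow from $b_k=\delta_ka_ka_{k-1}$ and
$\Delta b_k=a_ka_{k-1}\Delta\delta_k-\delta_{k-1}a_{k-1}(b_k+b_{k-1})$.
\end{proof}

\begin{lemma}\label{bdd}
All iterates lie within distance $CR$ of $u^*$, and all residuals have norm at most
$CR/\gamma$. Moreover, for $k\ge1$,
\begin{equation}\label{sk}
\|s_k\|\le C\big(\|\Delta u_k\|+\|\Delta u_{k-1}\|+\|\Delta u_{k-2}\|+a_kR\big).
\end{equation}
\end{lemma}
\begin{proof}
The bounds hold for the $k_0$ discarded steps, because
$u^*=J_{\gamma F}(u^*-\gamma Gu^*)$ and $J_{\gamma F}$ is $2$-Lipschitz. Apply Lemma
\ref{energy} with $j=0$, $\beta=\eta/16$ and
\[
x_k=u_k-u^*,\quad y_k=g_k,\quad r_k=s_k,\quad z_k=\sigma a_k(w^*-u^*),\quad D_k=0.
\]
Take $\varepsilon_k^2=\eta\ip{s_k}{u_k-u^*}\ge0$ for $k\ge1$, and $\varepsilon_k=0$ for
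$k\le0$. Then $W_0\le CR^2$, and \eqref{E2} gives
$(1+a_k/2)\sqrt{W_k}\le\sqrt{W_{k-1}}+Ca_kR$. By induction $W_k\le CR^2$, so
$\|u_k-u^*\|\le CR$. The remaining claims follow from \eqref{rec}.
\end{proof}

We now replace $u^*$ by a moving average of the iterates. Testing monotonicity against a
weighted past is the idea behind the multipliers of Zames and Falb \cite{ZF}. The difficulty
here is that the Lipschitz bound on $G$ must survive the averaging, and Lemma \ref{jensen}
provides this.

Fix $n_0\ge1$ and $\beta\in(0,\eta/16]$ with $a_{n_0}\le\beta/8$. Define probability
measures by
\begin{equation}\label{nu}
\nu_{n_0}=[u^*,0],\qquad(1+\beta)\nu_k=\nu_{k-1}+\beta[u_k,s_k]\quad(k>n_0).
\end{equation}
Let $\bar u_k,\bar g_k,\bar s_k$ be the means of $\nu_k$, and set
\[
x_k=u_k-\bar u_k,\quad y_k=g_k-\bar g_k,\quad r_k=s_k-\bar s_k,\quad
h_k=\tfrac12(\bar u_k+\bar u_{k-1})-w^*.
\]
For $k>n_0$, \eqref{nu} gives
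\begin{equation}\label{dbar}
\Delta\bar u_k=\beta x_k,\quad\Delta\bar g_k=\beta y_k,\quad\Delta\bar s_k=\beta r_k,
\quad\Delta u_k=\Delta x_k+\beta x_k .
\end{equation}

\begin{lemma}\label{avg}
These sequences satisfy the hypotheses of Lemma \ref{energy} with $j=n_0+3$ and suitable
$\varepsilon_k,D_k,z_k$. With constants independent of $n_0$ and $\beta$, we have
\[
W_j\le CR^2,\qquad W_k\le CR^2/\beta\quad(k\ge j),\qquad\|z_j\|\le C\beta R,
\]
and, for $k>j$,
\begin{equation}\label{zrec}
(1+\beta)z_k=z_{k-1}+\sigma b_k\xi_k,\qquad\text{where}\quad
\|\xi_k\|\le CR,\quad\|\xi_k-h_k\|\le C\beta R.
\end{equation}
\end{lemma}
\begin{proof}
For $k>n_0$ let $\nu_k'=\beta\nu_k+(1-\beta)[u_k,s_k]$ and
$\varepsilon_k=2\sqrt{\Cov(\nu_k')}$. By \eqref{dbar}, the means of $u$ and $\gamma Gu$
under $\nu_k'$ are $u_{k-1}+\Delta x_k$ and $g_{k-1}+\Delta y_k$. Lemma \ref{jensen} gives
\[
\|\Delta y_k\|\le\|\gamma G(u_{k-1}+\Delta x_k)-g_{k-1}\|+\varepsilon_k
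\le\ell\|\Delta x_k\|+\varepsilon_k,
\]
which is \eqref{H1}.

Let $\tilde D_k=\Cov(\nu_k)/(\beta(1+\beta))$. Formula \eqref{cov} for $\nu_k$, with
$t=-\beta$ and with $t=1-\beta$, yields
\begin{equation}\label{Dk}
\ip{r_k}{x_k}=\Delta\tilde D_k+\beta\tilde D_k,\qquad
\Cov(\nu_k')=\beta(1-\beta)\Delta\tilde D_k+2\beta^2\tilde D_k.
\end{equation}
Hence, with $\vartheta=2-8\beta(1-\beta)/\eta\in[1,2]$,
\[
2\ip{r_k}{x_k}-\tfrac2\eta\varepsilon_k^2
=\vartheta\Delta\tilde D_k+\beta\big(2-\tfrac{16\beta}\eta\big)\tilde D_k
\ge\vartheta\Delta\tilde D_k+\beta\tilde D_k .
\]
So \eqref{H3} holds with $D_k=\vartheta\tilde D_k$.

For $k\ge j$ define
\[
z_k=-A_k(\bar u,\bar g)-\sigma a_k\big(B_k(\bar u,\bar g)-w^*\big)-\bar s_k.
\]
Then \eqref{H2} follows from \eqref{rec}. For $k>j$, \eqref{nu} gives
$(1+\beta)A_k(\bar u,\bar g)=A_{k-1}(\bar u,\bar g)+\beta A_k(u,g)$, and likewise for $B_k$
and $\bar s_k$. Together with \eqref{rec}, this proves the recursion in \eqref{zrec} with
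$\xi_k=B_{k-1}(\bar u,\bar g)-w^*$.

By Lemma \ref{bdd}, the vectors $x_k,y_k,r_k,h_k$ have norm at most $CR$, and all the
covariances are at most $CR^2$. By \eqref{dbar}, the increments of $\bar u,\bar g,\bar s$
have norm at most $C\beta R$. This gives the bounds on $\xi_k$. It also gives the bound on
$z_j$, because $\bar s_{n_0}=0$ and $a_j\le\beta$. Finally $D_k\le CR^2/\beta$, while
$\tilde D_{n_0}=0$ and \eqref{Dk} give $D_j\le CR^2$. The bounds on $W_k$ follow from
\eqref{E0}.
\end{proof}

An average with bounded memory shows that the last residual is controlled by the mean
square of the recent steps.

\begin{lemma}\label{short}
If $\delta\ge1$, then for large $N$,
\[
\|s_N\|^2\le CY^2,\qquad\text{where}\quad
Y^2=\frac1N\sum_{N/4<k\le N}\|\Delta u_k\|^2+\frac{R^2}{N^2}.
\]
\end{lemma}
\begin{proof}
Use Lemma \ref{avg} with $n_0=\lfloor N/4\rfloor$ and the fixed value $\beta=\eta/16$. By
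\eqref{dbar} and \eqref{zrec},
\[
(1+\beta)\|x_k\|^2\le\|x_{k-1}\|^2+\beta^{-1}\|\Delta u_k\|^2,\qquad
(1+\beta)\|z_k\|\le\|z_{k-1}\|+CRb_k.
\]
Apply Lemma \ref{geo} to both inequalities with $j'=\lfloor N/3\rfloor$. The initial terms
are exponentially small in $N$, and $\sum_{k>n_0}b_k=a_{n_0}\le C/N$. Therefore
\begin{equation}\label{xz}
\sum_{N/3<k\le N}\|x_k\|^2\le CNY^2,\qquad\sum_{N/3<k\le N}\|z_k\|\le CR/N\le CY.
\end{equation}
Since $\beta$ is fixed, \eqref{E0} and \eqref{E1} give
\[
(1+c)W_k\le W_{k-1}+C\|x_k\|^2+\|z_k\|^2,
\]
and $W_k\le CR^2$. Apply Lemma \ref{geo} once more, starting from $\lfloor N/3\rfloor$ and
with $j'=\lfloor N/2\rfloor$. We get $\sum_{N/2<k\le N}W_k\le CNY^2$. So $W_i\le CY^2$ for
some $i\in(N/2,3N/4]$. By \eqref{E2} and \eqref{xz}, $\|x_k\|\le C\sqrt{W_k}\le CY$ for all
$i\le k\le N$. The claim follows from \eqref{dbar} and \eqref{sk}.
\end{proof}

To bound this mean square we need a summed form of \eqref{E1}.

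\begin{lemma}\label{sum}
Let $\delta\ge1$, and let the hypotheses of Lemma \ref{energy} hold with $j\ge0$. Suppose
that $z_k=z_k'+z_k''$, $S\ge0$, and $2\sum_{i=j+1}^kQ_{i-1}\ip{z_i'}{x_i}\le S^2$ for
$j<k\le N$. Then for $j\le k\le N$,
\[
\mathcal E_k:=\Big(\Gamma_k^2W_k+\sum_{i=j+1}^k\Gamma_i^2\Theta_i\Big)^{1/2}
\le C\Big(\Gamma_j\sqrt{W_j}+S+\sum_{i=j+1}^k\Gamma_i\|z_i''\|\Big).
\]
\end{lemma}
\begin{proof}
Multiply \eqref{E1} at index $i$ by $Q_{i-1}$ and sum. Since
$Q_{i-1}\asymp Q_i\asymp\Gamma_i^2$, the number $X=\max_{j\le i\le k}\mathcal E_i$ satisfies
\[
X^2\le C\Big(\Gamma_j^2W_j+S^2+X\sum_{i=j+1}^k\Gamma_i\|z_i''\|\Big).
\]
Solve this quadratic inequality.
\end{proof}

\begin{lemma}\label{long}
If $\delta\ge1$, then $\sum_{N/4<k\le N}\|\Delta u_k\|^2\le CNR^2\hat\rho_N^2$ for large $N$.
\end{lemma}
\begin{proof}
Use Lemma \ref{avg} with $n_0=n$, $j=n+3$ and $\beta=16/n$. This is allowed for large $N$,
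since $a_n\le2/n$. We claim that
\begin{equation}\label{claim}
\mathcal E_k\le CnM_NR\qquad(j\le k\le N).
\end{equation}
This suffices. Indeed, $\Gamma_k\ge c\Gamma_N$ for $k>N/4$, so \eqref{dbar}, \eqref{claim}
and Lemma \ref{weights}(b) give
\begin{align*}
\sum_{N/4<k\le N}\|\Delta u_k\|^2
&\le2\sum_{N/4<k\le N}\big(\|\Delta x_k\|^2+\beta^2\|x_k\|^2\big)\\
&\le C(1+\beta^2N)\frac{n^2M_N^2R^2}{\Gamma_N^2}\le CNR^2\hat\rho_N^2 .
\end{align*}

To prove \eqref{claim}, note that $(1+\beta)\Gamma_{k-1}\ge(1+\beta/2)\Gamma_k$ for $k>j$.
Hence, if $\alpha_k,f_k\ge0$ satisfy $(1+\beta)\alpha_k\le\alpha_{k-1}+f_k$, Lemma \ref{geo}
applied to $\Gamma_k\alpha_k$ gives
\begin{equation}\label{l1}
\sum_{i=j+1}^k\Gamma_i\alpha_i\le Cn\Big(\Gamma_n\alpha_j+\sum_{i=j+1}^k\Gamma_if_i\Big).
\end{equation}
Take $\alpha_k=\|z_k\|$ and $f_k=CRb_k$. Lemma \ref{sum} with $z'=0$ then yields
\begin{equation}\label{crude}
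\mathcal E_k\le CR\Big(\Gamma_n+n\sum_{i=j+1}^k\Gamma_ib_i\Big).
\end{equation}
If $\delta>1$, this proves \eqref{claim} by Lemma \ref{weights}(c).

Let $\delta=1$. Here \eqref{crude} may lose a logarithm. Combined with Lemma
\ref{weights}(d), it still gives
\begin{equation}\label{half}
\|x_k\|\le CR\Big(\sqrt{n/k}+\frac n{\sqrt k}\sum_{i>n}i^{-3/2}\Big)\le CR\sqrt{n/k}
\qquad(j\le k\le N).
\end{equation}
We remove the logarithm by splitting off a part of $z_k$ that can be summed by parts. Put
$z_k'=\sigma\beta^{-1}b_kh_k$ and $z_k''=z_k-z_k'$. With
$\Phi_k=\|\bar u_k-w^*\|^2\le CR^2$, \eqref{dbar} gives
$2\ip{h_k}{x_k}=\beta^{-1}\Delta\Phi_k$. Hence
\[
2Q_{k-1}\ip{z_k'}{x_k}=\frac\sigma{\beta^2}\,Q_{k-1}b_k\,\Delta\Phi_k,\qquad
Q_{k-1}b_k=\frac{Q_{k-1}}{\Gamma_{k-1}^2}\,\delta_k\,(1+a_{k-1})\,p_k\,p_{k-1}.
\]
The five factors on the right are monotone. The first three are at most $2$, and the last
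two are at most $CM_N$ for $j<k\le N$. By Lemma \ref{abel}, the hypothesis of Lemma
\ref{sum} holds with $S=CnM_NR$.

It remains to bound $z''$. We have $\|z_j''\|\le CR/n$, and \eqref{zrec} gives
\[
(1+\beta)z_k''=z_{k-1}''+\sigma b_k(\xi_k-h_k)
-\frac\sigma\beta\big(h_{k-1}\Delta b_k+b_k\Delta h_k\big).
\]
Here $\Delta h_k=\frac\beta2(x_k+x_{k-1})$. By \eqref{half} and Lemma \ref{weights}(d), we
get $(1+\beta)\|z_k''\|\le\|z_{k-1}''\|+f_k$ with
\[
f_k=\frac{CR}{k^2}\Big(\frac1n+n|\Delta\delta_k|+\sqrt{\frac nk}\,\Big).
\]
Since $\Gamma_k\le CkM_N$ and $\sum|\Delta\delta_k|\le2$,
\[
\sum_{k=j+1}^N\Gamma_kf_k
\le CRM_N\Big(\frac{\log N}n+2+\sqrt n\sum_{k>n}k^{-3/2}\Big)\le CRM_N.
\]
Now \eqref{l1} gives $\sum_{k=j+1}^N\Gamma_k\|z_k''\|\le CnM_NR$, and Lemma \ref{sum} proves
\eqref{claim}.
\end{proof}

\begin{theorem}\label{upper}
Under Assumption \ref{ass}, there is a constant $C$, depending only on
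$\gamma L,\theta_1,\theta_2$ and $\{\lambda_k\}$, such that Algorithm \ref{alg} satisfies
\[
\|v_{N+1}\|\le C\,\frac R\gamma\,\rho_N\qquad\text{for all }N\ge1.
\]
\end{theorem}
\begin{proof}
By Lemma \ref{bdd}, it is enough to show $\|s_N\|\le CR\hat\rho_N$ for large $N$. If
$\delta\ge1$, this follows from Lemmas \ref{short} and \ref{long}, since
$\hat\rho_N\ge c/N$.

Let $\delta<1$. Use Lemma \ref{avg} with $n_0=1$ and $\beta=\eta/16$. We have
$a_{k-1}/a_k=1+\delta_ka_{k-1}\le1+\beta/8$ and $b_k\le2a_k^2$. So \eqref{zrec} gives
\[
\frac{\|z_k\|}{a_k^2}\le\frac{(1+\beta/8)^2}{1+\beta}\,\frac{\|z_{k-1}\|}{a_{k-1}^2}+CR.
\]
The factor on the right is less than $1$, so $\|z_k\|\le CRa_k^2$. By \eqref{E2}, the
numbers $Y_k=\sqrt{W_k}/a_k$ satisfy
\[
Y_k\le\frac{a_{k-1}}{a_k\sqrt{q_k}}\,Y_{k-1}+CRa_k,\qquad
\frac{a_{k-1}}{a_k\sqrt{q_k}}=1-(1-\delta+o(1))a_k .
\]
Beyond a fixed index this factor is at most $1-\frac12(1-\delta)a_k$, and induction gives
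$Y_k\le CR$. Thus $\|x_k\|\le CRa_k$. By \eqref{dbar} and \eqref{sk},
$\|s_N\|\le CRa_N\le CR\hat\rho_N$.
\end{proof}

We next show that the bound is attained for every admissible choice of the parameters. The
examples are rotations, as they are for the proximal point method \cite{GY} and for the
anchored flow \cite{SPR}.

\begin{theorem}\label{lower}
Let $L,\gamma,\theta_1,\theta_2,\{\lambda_k\}$ satisfy conditions \eqref{par} and
\eqref{wts}. There is $c>0$ for which the following hold.
\begin{enumerate}
\item[(a)] For each large $N$ there is a problem in $\R^2$ with
$\|v_{N+1}\|\ge cR\rho_N/\gamma$.
\item[(b)] There is a single problem in a separable Hilbert space with
$\|v_{N+1}\|\ge cR\rho_N/(\gamma\log N)$ for all large $N$.
\end{enumerate}
These problems satisfy Assumption \ref{ass}, with $w^*=u_{-1}=u_0=u_1$ and $R>0$. The
operators $F$ and $G$ are linear and skew, and either one can be taken to be zero.
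\end{theorem}
\begin{proof}
Identify $\R^2$ with $\mathbb C$. Fix $\chi\in\{0,1\}$ and let
$\omega_0=\min\{\ell,e^{-2}\}$. For $0<\omega\le\omega_0$ take
\[
\gamma Gu=\ii\chi\omega u,\qquad\gamma Fu=\ii(1-\chi)\omega u,\qquad u^*=0,
\]
with the anchor and the starting points equal to $1$. Then $R=1$ and $s_k=\ii\omega u_k$.
We shall find, for large $N$, a number $\omega_N\in[c/N,\omega_0]$ such that
\begin{equation}\label{mean}
\frac1{\omega_N}\int_0^{\omega_N}\omega\,|u_N(\omega)|\,d\omega\ge c\hat\rho_N .
\end{equation}
This gives (a) at once. For (b), let $H$ be the complex $L^2$ space on $(0,\omega_0)$ for
the finite measure $d\omega/(\omega\log^2\omega)$, viewed as a real Hilbert space. Use the
same data, pointwise in $\omega$. The density is decreasing, so \eqref{mean} and the
Cauchy--Schwarz inequality give
\[
\|s_N\|^2\ge\frac1{\omega_N\log^2\omega_N}\int_0^{\omega_N}\omega^2|u_N(\omega)|^2\,d\omega
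\ge\frac{c\hat\rho_N^2}{\log^2N}.
\]

We turn to \eqref{mean}. In one step of Algorithm \ref{alg}, the new distance to $1$ is at
most $C\omega$ plus $C$ times the largest of the three previous distances. Hence
$|u_k-1|\le C\omega$ for $-2\le k\le2$. For any complex sequence $U$, Lemma \ref{energy}
applies to $x=u-U$, $y=\ii\chi\omega x$ and $r=\ii\omega x$, with $\varepsilon_k=D_k=0$,
$\beta=\eta/16$ and
\begin{equation}\label{defect}
-z_k=A_k(U,\ii\chi\omega U)+\sigma a_k\big(B_k(U,\ii\chi\omega U)-1\big)+\ii\omega U_k .
\end{equation}

\emph{Case 1: all $\delta_k\le1$.} Take $U\equiv1$ and $j=0$, so that $|z_k|=\omega$. By
\eqref{E2}, $(1+a_N/2)\sqrt{W_k}\le\sqrt{W_{k-1}}+C\omega$ for $k\le N$. Hence
\begin{equation}\label{near}
|u_N-1|\le C\omega\min\{N,1/a_N\}.
\end{equation}
Thus $|u_N|\ge\frac12$ for all $\omega\le\omega_N:=ca_N$, if $c$ is small. Now \eqref{mean}
follows from Lemma \ref{weights}(a).

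\emph{Case 2: all $\delta_k\ge1$.} Then $p_0\ge p_1\ge\cdots$, so $\Gamma_k/(k+1)$ is
nonincreasing and $\hat\rho_N\asymp\Gamma_n/(n\Gamma_N)$. Let $K\ge2$ be an integer to be
chosen. Until it is chosen, the constants $C$ do not depend on it. Put
\[
n'=Kn,\qquad\Pi=\Gamma_{n'-1}/n',\qquad\omega_N=\sigma/n',\qquad
\varphi=\omega/\sigma\in(0,1/n'].
\]
Assume that $N$ is so large that $n'\le N$ and $\omega_N\le\omega_0$. Define
\[
U_k=\frac1{\Gamma_k}\sum_{l=0}^kp_le^{-\ii\varphi(k-l)}\qquad(k\ge0).
\]
Then
\begin{equation}\label{model}
\Delta U_k=a_k(1-U_k)+(e^{-\ii\varphi}-1)U_{k-1}.
\end{equation}

We first estimate $U_k$. For fixed $k$, let $d_l=p_{l-1}-p_l\ge0$ for $1\le l\le k$, and let
$d_{k+1}=p_k$. Summation by parts gives
\begin{equation}\label{parts}
(e^{\ii\varphi}-1)e^{\ii\varphi k}\Gamma_kU_k=\sum_{l=1}^{k+1}d_l(e^{\ii\varphi l}-1),
\qquad\sum_{l=1}^{k+1}d_l\min\Big\{\frac l{n'},1\Big\}=\frac{\Gamma_{\min\{k,n'-1\}}}{n'}.
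\end{equation}
Since $\varphi/2\le|e^{\ii\varphi}-1|\le\varphi$ and
$|e^{\ii\varphi l}-1|\le2\min\{l/n',1\}$, we get
\begin{equation}\label{Uup}
\varphi\Gamma_k|U_k|\le4\Pi\qquad(k\ge0).
\end{equation}
For a lower bound take $k=N$. The imaginary part minus the real part of the first sum in
\eqref{parts} has mean $\sum_ld_l\psi(l/n')$ over $\varphi\in(0,1/n']$, where
\[
\psi(t)=\frac{1-\cos t}t+1-\frac{\sin t}t .
\]
The function $\psi$ is continuous and positive on $(0,\infty)$, with $\psi(t)/t\to\frac12$
as $t\to0$ and $\psi(t)\to1$ as $t\to\infty$. So $\psi(t)\ge c_0\min\{t,1\}$ for an absolute
constant $c_0>0$. By \eqref{parts},
\begin{equation}\label{Ulow}
n'\int_0^{1/n'}\varphi\,\Gamma_N|U_N|\,d\varphi\ge c_0\Pi/2 .
\end{equation}

Next we compare $u$ with $U$. We have $|1-U_k|\le\min\{k/n',2\}$. Also $\Gamma_k\le n'\Pi$
for $k<n'$, and $\Gamma_k\le(k+1)\Pi$ for $k\ge n'$. Hence $\Gamma_k|1-U_k|\le4k\Pi$. By
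\eqref{model}, \eqref{Uup} and $a_k\le2/k$, it follows that $\Gamma_k|\Delta U_k|\le C\Pi$.
Taking differences in \eqref{model} gives, for $k\ge2$,
\[
\Delta^2U_k=-b_k(1-U_{k-1})-a_k\Delta U_k+(e^{-\ii\varphi}-1)\Delta U_{k-1},
\]
so $\Gamma_k|\Delta^2U_k|\le C\Pi(kb_k+1/k+1/n')$. For $k\ge3$, \eqref{defect} and
\eqref{model} give
\[
-z_k=\sigma(e^{-\ii\varphi}-1+\ii\varphi)U_{k-1}+\ii\omega\Delta U_k+\Delta m_k
+\sigma a_k(B_k-U_k),
\]
where $m_k$ and $B_k$ are evaluated at $(U,\ii\chi\omega U)$. Here
\[
|\Delta m_k|\le C(|\Delta^2U_k|+|\Delta^2U_{k-1}|),\qquad
|B_k-U_k|\le C\max_{0\le l\le2}|\Delta U_{k-l}|.
\]
Since $\sum_{k=2}^Nkb_k\le2\sum_{k=1}^Na_k\le C\log N$, these bounds and \eqref{Uup} yield
\[
\sum_{k=3}^N\Gamma_k|z_k|\le C\Pi(\log N+N/n').
\]
Apply Lemma \ref{sum} with $j=2$ and $z'=0$. As $\sqrt{W_2}\le C\omega\le C\Pi$, we obtain
\[
\varphi\,\Gamma_N|u_N-U_N|\le C\Pi\Big(\frac{\log N}{n'}+\frac N{(n')^2}\Big)
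\le\frac{C\Pi}K .
\]
Fix $K$ so that the right side is at most $c_0\Pi/4$. By \eqref{Ulow}, the left side of
\eqref{mean} is then at least $\sigma c_0\Pi/(4\Gamma_N)$. Since $\Pi\ge\Gamma_n/(Kn)$, this
proves \eqref{mean}.
\end{proof}

\begin{corollary}\label{cor}
Under conditions \eqref{par} and \eqref{wts}, the supremum of $\gamma\|v_{N+1}\|/R$ over all
admissible problems and starting data has exact order $\rho_N$ as $N\to\infty$. In
particular, this order is
\begin{enumerate}
\item[(a)] $N^{-s}$ if $\lambda_k=a(k+b)^{-s}$ with $0<s<1$;
\item[(b)] $N^{-1}$ if $\lambda_k=a/(k+b)$ with $a\ge\sigma$;
\item[(c)] $N^{-\frac12-\frac a{2\sigma}}$ if $\lambda_k=a/(k+b)$ with $0<a<\sigma$;
\item[(d)] $N^{-1/2}$ if $\lambda_k=a/(k\log k)$ for large $k$.
\end{enumerate}
It is $O(1/N)$ if and only if $\lambda_N=O(1/N)$ and
$\sum_{\sqrt N<k\le N}\lambda_k\ge\frac\sigma2\log N-O(1)$.
\end{corollary}
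\begin{proof}
Combine Theorems \ref{upper} and \ref{lower}. In each example $1/\lambda_k$ is eventually
convex or concave. The sum in \eqref{rho} is of order $N^{1-s}$ in (a), equals
$\frac a2\log N+O(1)$ in (b) and (c), and is bounded in (d).
\end{proof}

\begin{remark}
Take $\lambda_k=1/(k+1)$, $\gamma L=1/10$ and $\theta_1=0$. Both $\theta_2=0$ and
$\theta_2=-1/4$ are allowed in \cite{Tran}. The first choice has exact order $N^{-1}$, and
the second has exact order $N^{-9/10}$. The loss is easy to repair: the weights
\[
\lambda_k=\frac{1-\theta_1-\theta_2}{k+1}
\]
give the optimal order $1/N$ for all admissible $\gamma,\theta_1,\theta_2$.
\end{remark}

\section{Applications}\label{sec4}

Conditions \eqref{par} and \eqref{wts} are assumed throughout this section, and each
problem is assumed to have a solution.

\subsection{Application to COP}

Consider the problem $\min_{u\in H}f(u)+g(u)$. Here $f:H\to(-\infty,+\infty]$ is proper and
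lower semicontinuous, and $g$ has an $L$-Lipschitz gradient. We assume that
$f_0=f-\frac{\mu_F}2\|\cdot\|^2$ and $g-\frac{\mu_G}2\|\cdot\|^2$ are convex, with
$\mu_F+\mu_G\ge0$. This is problem \eqref{inc} with $F=\partial f_0+\mu_F\Id$ and
$G=\nabla g$. The sum $F+G$ is the subdifferential of the convex function $f+g$. In this
class, inertia has no effect on the order.

\begin{theorem}
Over all such problems and starting data, the supremum of $\gamma\|v_{N+1}\|/R$ has exact
order $\lambda_N+1/N$ as $N\to\infty$.
\end{theorem}
\begin{proof}
If $\delta<1$, the upper bound follows from Theorem \ref{upper} and Lemma \ref{weights}(a).
Let $\delta\ge1$, and take $W_k,\Theta_k$ from the proof of Lemma \ref{bdd}. Summing
\eqref{E1} over $N/8<k\le N/4$ gives $\sum\Theta_k\le CR^2$. So some $j$ in this range
satisfies
\[
\|\Delta u_j\|^2+\|\Delta u_{j-1}\|^2+\ip{s_j}{u_j-u^*}\le C\Theta_j\le CR^2/N.
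\]
Let $\Psi=\gamma(f+g)$. Since $s_k\in\partial\Psi(u_k)$,
\[
-\sum_{k=j+1}^N\ip{s_k}{\Delta u_k}\le\Psi(u_j)-\Psi(u_N)\le\Psi(u_j)-\Psi(u^*)
\le\ip{s_j}{u_j-u^*}\le CR^2/N .
\]
Along the iterates, $\|m_k\|\le\kappa_1\|\Delta u_k\|+\kappa_2\|\Delta u_{k-1}\|$, where
$\sigma-2\kappa_1-2\kappa_2=2\eta$. By Young's inequality,
\[
\sum_{k=j+1}^N\ip{A_k}{\Delta u_k}\ge2\eta\sum_{k=j+1}^N\|\Delta u_k\|^2
-C\big(\|\Delta u_j\|^2+\|\Delta u_{j-1}\|^2\big).
\]
Also $\sigma a_k|\ip{B_k-w^*}{\Delta u_k}|\le\eta\|\Delta u_k\|^2+CR^2a_k^2$. Take the inner
product of \eqref{rec} with $\Delta u_k$ and sum over $j<k\le N$. These estimates give
$\sum_{k=j+1}^N\|\Delta u_k\|^2\le CR^2/N$, and Lemma \ref{short} yields
$\|s_N\|\le CR/N$.

For the lower bound take $H=\R$, $f=0$ and $\gamma g(u)=\omega u^2/2$, with the anchor and
the starting points equal to $1$. Lemma \ref{energy} applies to $x=u-1$ and $y=r=\omega x$,
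with $z_k=-\omega$ and $\varepsilon_k=D_k=0$. This gives \eqref{near} as before. For
$\omega=c(a_N+1/N)$ with $c$ small, we get $|s_N|=\omega|u_N|\ge\omega/2$.
\end{proof}

\subsection{Application to MVIP and VIP}

Let $T:H\to H$ be monotone and $L$-Lipschitz, and let $f$ be proper, convex and lower
semicontinuous. The MVIP asks for $u^*$ such that
\[
\ip{Tu^*}{u-u^*}+f(u)-f(u^*)\ge0\qquad\text{for all }u\in H.
\]
The VIP is the case where $f$ is the indicator function of a closed convex set. Take
$F=\partial f$ and $G=T$. Since $v_{N+1}-Tu_{N+1}\in\partial f(u_{N+1})$, Theorem
\ref{upper} gives
\[
\ip{Tu_{N+1}}{u_{N+1}-u}+f(u_{N+1})-f(u)\le C\,\frac R\gamma\,\rho_N\,\|u_{N+1}-u\|
\qquad(u\in H).
\]
Theorem \ref{lower} with $F=0$ shows that the order $\rho_N$ cannot be improved, even for
unconstrained problems in $\R^2$.

\subsection{Application to Halpern's iteration}

Let $J:H\to H$ be firmly nonexpansive, so that $J=J_F$ for a maximal monotone operator $F$
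\cite{BC}. Take $G=0$, $\gamma=1$, $L=1/4$, $\theta_1=\theta_2=0$ and
$u_{-1}=u_0=u_1=w^*$. Then $t_1=w^*$ and
\[
t_{k+1}=\lambda_{k+1}w^*+(1-\lambda_{k+1})Jt_k,\qquad v_{N+1}=t_N-Jt_N .
\]
By Theorems \ref{upper} and \ref{lower}, the worst case of $\|t_N-Jt_N\|/\|w^*-u^*\|$ has
exact order
\[
\lambda_N+N^{-1/2}\exp\Big(-\sum_{\sqrt N<k\le N}\lambda_k\Big).
\]
For $\lambda_k=a/(k+1)$ with $0<a\le1$, this is $N^{-(1+a)/2}$. It connects the order
$N^{-1/2}$ of the proximal point method \cite{GY} with the order $N^{-1}$ of \cite{Lieder}.

\section{Conclusion}\label{sec5}

The worst-case residual of FRAB splitting with double inertia has exact order \eqref{rho}
for generalized monotone inclusions. The inertial parameters enter this order only through
their sum, which rescales the anchoring weights. They can change the exponent for inclusions
and variational inequalities, but not for minimization problems. We have not determined the
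best constants, and weights that violate the regularity condition \eqref{wts} are not
covered.

\begin{thebibliography}{99}

\bibitem{BC} H.H. Bauschke and P.L. Combettes, Convex Analysis and Monotone Operator Theory
in Hilbert Spaces, Springer, 2011.

\bibitem{BSS} R.S. Burachik, C.A. Sagastiz\'abal, and B.F. Svaiter,
$\varepsilon$-enlargements of maximal monotone operators: theory and applications, in
Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, Kluwer, 1999,
25--43.

\bibitem{CZ} Y. Cai and W. Zheng, Accelerated single-call methods for constrained min-max
optimization, International Conference on Learning Representations, 2023.

\bibitem{DP} M.N. Dao and H.M. Phan, Adaptive Douglas--Rachford splitting algorithm for the
sum of two operators, SIAM J. Optim. 29 (2019), 2697--2724.

\bibitem{GY} G. Gu and J. Yang, Tight sublinear convergence rate of the proximal point
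algorithm for maximal monotone inclusion problems, SIAM J. Optim. 30 (2020), 1905--1921.

\bibitem{Halpern} B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73
(1967), 957--961.

\bibitem{IAA} C. Izuchukwu, M. Aphane, and K.O. Aremu, Two-step inertial
forward--reflected--anchored--backward splitting algorithm for solving monotone inclusion
problems, Comput. Appl. Math. 42 (2023), 351.

\bibitem{IRST} C. Izuchukwu, S. Reich, Y. Shehu, and A. Taiwo, Strong convergence of
forward-reflected-backward splitting methods for solving monotone inclusions with
applications to image restoration and optimal control, arXiv:2208.06871 (2022).

\bibitem{SHARP} J. Li, D. Sun, H. Wang, L. Zhang, and W. Zhao, Accelerated reflected
splitting with degenerate preconditioning for monotone inclusions, arXiv:2611.36293 (2026).

\bibitem{Lieder} F. Lieder, On the convergence rate of the Halpern-iteration, Optim. Lett.
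15 (2021), 405--418.

\bibitem{MT} Y. Malitsky and M.K. Tam, A forward-backward splitting method for monotone
inclusions without cocoercivity, SIAM J. Optim. 30 (2020), 1451--1472.

\bibitem{MS} R.D.C. Monteiro and B.F. Svaiter, On the complexity of the hybrid proximal
extragradient method for the iterates and the ergodic mean, SIAM J. Optim. 20 (2010),
2755--2787.

\bibitem{SS} S. Sabach and S. Shtern, A first order method for solving convex bilevel
optimization problems, SIAM J. Optim. 27 (2017), 640--660.

\bibitem{Shehu} Y. Shehu, The sharp step-size constant for one-call reflection splittings on
monotone inclusions, arXiv:2609.18373 (2026).

\bibitem{GOMA} M. Sohrabi, J. You, S. Lacoste-Julien, E. Gorbunov, and G. Gidel, Accelerated
and stable convergence with anchored generalized optimistic method, arXiv:2606.21528 (2026).

\bibitem{SPR} J.J. Suh, J. Park, and E.K. Ryu, Continuous-time analysis of anchor
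acceleration, Advances in Neural Information Processing Systems 36, 2023.

\bibitem{Tran} N.V. Tran, A forward-reflected-anchored-backward splitting algorithm with
double inertial effects for solving non-monotone inclusion problems, arXiv preprint, March
2025.

\bibitem{TN} Q. Tran-Dinh and N. Nguyen-Trung, Accelerated extragradient-type methods:
generalization and unified convergence analysis, arXiv:2501.04585 (2025).

\bibitem{YR} T. Yoon and E.K. Ryu, Accelerated algorithms for smooth convex-concave minimax
problems with $O(1/k^2)$ rate on squared gradient norm, International Conference on Machine
Learning, 2021.

\bibitem{ZF} G. Zames and P.L. Falb, Stability conditions for systems with monotone and
slope-restricted nonlinearities, SIAM J. Control 6 (1968), 89--108.

\end{thebibliography}
\end{document}
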